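\documentclass[a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}

\theoremstyle{definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand\E{\mathbb E}
\newcommand\R{\mathbb R}
\newcommand\PD{\mathrm{PD}}
\newcommand\tO{\widetilde O}

\begin{document}
\title{The vertical shift of SHAP values \\ of additive features in a boosted trees model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If a boosted trees model treats a feature additively, its SHAP dependence plot is a vertically shifted partial dependence plot. We determine how large the shift can be when TreeSHAP weights leaves by their Hessians, as it does in XGBoost. For squared error, Poisson and Gamma loss, we give an exact formula involving the total gain of the feature. For logistic and Tweedie loss, the shift can reach the order $\sqrt K$ after $K$ rounds. This order is optimal when the total gain is bounded and the Hessians are bounded below. In our example, greedily fitted stumps converge to the true model, yet a feature absent from that model has by far the largest SHAP value in every observation.
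\end{abstract}
\textbf{\textit{keywords:}} shap, partial dependence, gradient boosted trees, lower bound

\section{Introduction}
SHAP \cite{lundberg2017} splits a prediction into one contribution per feature, and TreeSHAP \cite{lundberg2020} computes these contributions quickly for tree ensembles. In 2022, Mayer \cite{mayer2022} considered features that a boosted trees model represents additively, through stumps or interaction constraints. He showed that the SHAP values of such a feature differ from its partial dependence function \cite{friedman2001} by a constant, which he left unspecified. The constant matters: it decides which observations get a positive contribution, and it enters the importance measure ``mean absolute SHAP value''.

Later work suggests that additive models are a safe case. Interventional SHAP recovers their components \cite{bordt2023}, and an approximate converse is given in \cite{guenther2026}. For squared error and independent features, Sun \cite{sun2022} shows that a related tree attribution converges to the centered components. Conditional versions of SHAP can credit unused features \cite{sundararajan2020}, and path-dependent TreeSHAP can explain two equivalent trees differently \cite{filom2023, liu2024}. These TreeSHAP examples, however, need trees that split on several features.

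In this paper, we will study Mayer's constant for the path-dependent TreeSHAP of XGBoost \cite{chen2016}, the version used in his illustration. It centers each tree with the Hessians of the round in which the tree was grown. Measuring the shift from the centered partial dependence plot (PDP), we find two regimes.
\begin{itemize}
\item For squared error, Poisson and Gamma loss, the shift has a closed form. In a Gamma regression, it equals minus the learning rate times the total gain of the feature per observation.
\item For logistic loss, for Tweedie loss with power strictly between 1 and 2, and for every other regular canonical-link loss, the PDP and the total gain do not bound the shift. With $p$ binary features, a feature whose PDP becomes flat can keep SHAP values of order $\sqrt p$. The example attains a general upper bound in the number of rounds.
\end{itemize}
Thus the words ``up to a vertical shift'' cannot be removed from Mayer's result, even approximately, and even for stumps trained to convergence on a correctly specified model. We know of no earlier formula or lower bound for the shift under a non-quadratic loss.

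Section~\ref{sec:results} contains the background, the results and the proofs. Section~\ref{sec:illustration} spells out two cases.

\section{Results}\label{sec:results}
Consider $n$ training rows with features $x_{ij}$, $1\le j\le p$, responses $y_i$, and positive case weights that sum to one. We write $\E$ for the weighted mean over the rows. Let $\ell(y,F)$ be a loss on the link scale, with derivatives $g=\partial_F\ell$ and $h=\partial_F^2\ell>0$.

Boosting starts from the best constant $F_0$ and sets $F_k=F_{k-1}+f_k$ for $1\le k\le K$. In round $k$, the derivatives are evaluated at $F_{k-1}$. For a set $S$ of rows, put
$$
W(S)=\E[1_S],\qquad G(S)=\E[g1_S],\qquad H(S)=\E[h1_S].
$$
We write $G$ and $H$ for the totals over all rows, and add a superscript $(k)$ when the round matters. On a leaf $S$, the tree $f_k$ has the value $-\eta G(S)/H(S)$, where $\eta>0$ is the learning rate. Its \emph{score} and \emph{gain} are
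$$
s_k=\sum_{\text{leaves }S}\frac{G(S)^2}{H(S)},\qquad \gamma_k=s_k-\frac{G^2}{H}.
$$
This is the algorithm of \cite{chen2016} with exact second derivatives and without penalties, clipping or subsampling. We speak of \emph{greedy stumps} if each $f_k$ is a stump of maximal gain, or equivalently of maximal score. Ties may be broken arbitrarily.

Path-dependent TreeSHAP \cite{lundberg2020} adds up the SHAP values of the single trees. Within a tree, unused features get zero, and the values sum to $f_k(x)$ minus the cover-weighted mean of the leaf values. In XGBoost, the cover of $S$ is $H(S)$, so this mean is $-\eta G/H$. Therefore
\begin{equation}\label{eq:accuracy}
F_K(x)=\phi_o+\sum_{j=1}^p\phi_j(x),\qquad \phi_o=F_0-\eta\sum_{k=1}^K G^{(k)}/H^{(k)}.
\end{equation}

Feature $j$ is \emph{modeled additively} if every tree splits either only on $x_j$ or not on $x_j$ at all. Its \emph{total gain} $\Gamma_j$ is the sum of $\gamma_k$ over the trees of the first kind. Let $\PD_j(v)$ be the mean prediction with $x_j$ set to $v$, and let $\phi_{ij}$ be the SHAP value in row $i$. Proposition~1 of \cite{mayer2022} says that
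$$
\phi_{ij}=\PD_j(x_{ij})-\E[\PD_j]+c_j,\qquad 1\le i\le n.
$$
We call $c_j=\E[\phi_j]$ the \emph{shift}. It would be zero for interventional SHAP with the training data as background. The \emph{height} of the PDP is $\omega_j=\max_i\PD_j(x_{ij})-\min_i\PD_j(x_{ij})$.

We begin with three identities for a single tree. For squared error, the second is a case of Sun's formula for the gain \cite{sun2022}, which builds on \cite{li2019}.

\begin{lemma}\label{lem:tree}
If $f_k$ splits only on $x_j$, its SHAP values $\phi_j^{(k)}$ satisfy
$$
\E\big[h\phi_j^{(k)}\big]=0,\qquad \E\big[g\phi_j^{(k)}\big]=-\eta\gamma_k,\qquad \E\big[h(\phi_j^{(k)})^2\big]=\eta^2\gamma_k .
$$
\end{lemma}
\begin{proof}
On a leaf $S$, we have $\phi_j^{(k)}=\eta\,(G/H-G(S)/H(S))$. Multiply this by $H(S)$ or by $G(S)$, or multiply its square by $H(S)$, and sum over the leaves.
\end{proof}

\begin{prop}\label{prop:upper}
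Let feature $j$ be modeled additively.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $h(y,F)=a(y)+\kappa g(y,F)$ for a function $a$ and a constant $\kappa$. Then
$$
\E[a(y)\phi_j]=\kappa\eta\Gamma_j .
$$
In particular, $c_j=0$ for squared error, $c_j=-\eta\Gamma_j$ for Gamma loss, and $\E[y\phi_j]=\eta\Gamma_j$ for Poisson loss. If all $a(y_i)\ge0$ and $\E[a(y)]>0$, then
$$
|\phi_{ij}|\le \omega_j+|\kappa|\,\eta\Gamma_j/\E[a(y)],\qquad 1\le i\le n.
$$
\item For any loss, if $H(S)\ge h_0W(S)$ with $h_0>0$ in all leaves of the trees on $x_j$, then
$$
|c_j|\le\sqrt{\eta K}\,\sqrt{\eta\Gamma_j/h_0}.
$$
\end{enumerate}
\end{prop}
\begin{proof}
(a) Lemma~\ref{lem:tree} gives $\E[(h-\kappa g)\phi_j^{(k)}]=\kappa\eta\gamma_k$. The weight $h-\kappa g=a(y)$ is the same in all rounds, so we can sum over the trees on $x_j$. Squared error has $h=1$, the Gamma loss $ye^{-F}+F$ has $h=1-g$, and the Poisson loss $e^F-yF$ has $h=y+g$. Finally, each $\phi_{ij}$ is within $\omega_j$ of any weighted average of $\phi_{1j},\dots,\phi_{nj}$.

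(b) Since $\phi_j^{(k)}$ is constant on leaves, the third identity gives
$$
(\E[\phi_j^{(k)}])^2\le\E[(\phi_j^{(k)})^2]\le\eta^2\gamma_k/h_0 .
$$
Take square roots, sum over the trees on $x_j$, and apply Cauchy--Schwarz.
\end{proof}

Our main result shows that the order $\sqrt{\eta K}$ in (b) is attained for the standard losses not covered by (a). Let $\mu$ be the inverse link. From now on, $g(t,F)$ and $h(t,F)$ denote the derivatives of the loss at the response $y=\mu(t)$. We assume the following.
\begin{enumerate}[label=(L\arabic*)]
\item We have $g(t,t)=0$ and $h>0$. The function $g$ is $C^4$ on $\R^2$, and its partial derivatives of order $0$ to $4$ are bounded by $Ce^{C(|t|+|F|)}$ for some $C$.
\item At some point $(t_0,t_0)$, the numbers $A=\partial_t\partial_F\log h$ and $B=\partial_F^2\log h$ satisfy $(2A+B)(3A+2B)>0$.
\end{enumerate}
Remark~\ref{rem:losses} checks these conditions for the losses named in the introduction. We may translate the link scale, and rescaling the loss changes no tree. So we take $t_0=0$ and $h(0,0)=1$.

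The data set has three parameters, chosen in this order: a small $\varepsilon\le1/2$ with $1/\varepsilon$ an integer, a number $\delta\le\varepsilon$ that is sufficiently small in terms of $\varepsilon$ and the loss, and an integer $N\ge\delta^{-6}$. \emph{Constants in $O(\cdot)$ depend only on the loss.} Put
$$
p=1+N+N/\varepsilon^2,\qquad b=\delta/\sqrt N\le\delta^4 .
$$
There is one equally weighted row for each $(x_1,\xi_2,\dots,\xi_p)\in\{0,1\}^p$, with features $x_1$ and $x_l=x_1\xi_l$ for $l\ge2$. We call $N$ of the features $l\ge2$ \emph{fast} and the other $N/\varepsilon^2$ \emph{slow}. The response is $y=\mu(F^*(x))$, where
\begin{equation}\label{eq:data}
F^*(x)=2\sum_{l\ge2}\theta_l^*x_l,\qquad
\theta_l^*=\begin{cases}b,& l\text{ fast},\\ -\varepsilon^2b,& l\text{ slow}.\end{cases}
\end{equation}
Note that $F^*$ does not involve $x_1$ and that $\sum_l\theta_l^*=0$. We fit greedy stumps with any $\eta\in(0,1/2]$.

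Let $S_l$ be the set of rows with $x_l=1$, and let $\E_1$ be the mean over $S_1$. Under $\E_1$, the variables $z_l=2x_l-1$, $l\ge2$, are independent uniform signs. The space $V$ of affine functions of $x$ contains all $F_k$. Each $F\in V$ has a unique representation
$$
F=\alpha_0\ \text{ outside } S_1,\qquad F=\alpha_1+\sum_{l\ge2}\theta_lz_l\ \text{ on }S_1,
$$
and $\|F\|^2:=\E[F^2]=(\alpha_0^2+\alpha_1^2+\sum_l\theta_l^2)/2$. The coefficients of the features in $F$ are
\begin{equation}\label{eq:beta}
\beta_1=\alpha_1-\alpha_0-\sum_{l\ge2}\theta_l,\qquad \beta_l=2\theta_l\quad(l\ge2).
\end{equation}
The function $F^*$ has $\alpha_0=\alpha_1=0$, $\theta_l=\theta_l^*$ and $\|F^*\|^2=\delta^2(1+\varepsilon^2)/2$.

We need two Taylor expansions. Put $\tau=|t|+|F|$, and let $\tO$ denote a bound up to a factor $Ce^{C\tau}$. By (L1),
\begin{equation}\label{eq:taylor1}
h=1+\tO(\tau),\qquad \partial_tg=-1+\tO(\tau),\qquad g=(F-t)(1+\tO(\tau)).
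\end{equation}
With $\kappa=\partial_Fh(0,0)$, we have
$$
\partial_F(h-\kappa g)=h\,(\partial_F\log h-\kappa)=At+BF+\tO(\tau^2).
$$
Integrating in the second argument from $t$ to $F$ yields
\begin{equation}\label{eq:taylor2}
\begin{aligned}
h(t,F)-h(t,t)&=\kappa g(t,F)+Q(t,F)+\tO(\tau^2|t-F|),\\
Q(t,F)&=-(A+B)\,t\,(t-F)+\tfrac B2(t-F)^2 .
\end{aligned}
\end{equation}
The exponential factors disappear on taking means. Indeed, the inequality $\cosh u\le e^{u^2/2}$ shows that, for each fixed $\lambda$, the mean $\E[e^{\lambda|v|}]$ is bounded over all $v\in V$ with $\|v\|\le1$, uniformly in $p$. Hence $(\E|v|^q)^{1/q}=O(\|v\|)$ on $V$ for each fixed $q$. By H\"older's inequality,
\begin{equation}\label{eq:moments}
\E\big[|v_1\cdots v_q|\,e^{C(|v_1'|+\dots+|v'_{q'}|)}\big]=O(\|v_1\|\cdots\|v_q\|)
\end{equation}
for fixed $q,q'$ and functions in $V$ with $\|v_i'\|\le1$. We use \eqref{eq:moments} whenever we average a Taylor remainder.

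The first step is convergence of the fit. The argument for (b) is the usual one for greedy coordinate descent, see \cite{nutini2015}. Put $d_k=\|F_k-F^*\|$.

\begin{lemma}\label{lem:conv}
The following hold.
\begin{enumerate}[label=(\alph*)]
\item In every round, and also at $F^*$, both leaves $S$ of each of the $p$ possible stumps satisfy $H(S)=W(S)(1+O(\delta))$.
\item We have $d_0\le\delta$, $d_{k-1}^2=O(ps_k)$ and $\sum_{k'>k}\eta s_{k'}\le2d_k^2$. Moreover, $d_k\le2\delta e^{-c_0\eta k/p}$, where $c_0>0$ depends only on the loss.
\item We have $F_0=O(\delta^2)$ and $\sum_k|G^{(k)}|=O(\delta^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $R(F)=\E[\ell(y,F)-\ell(y,F^*)]\ge0$. Every leaf has $W(S)\ge1/4$. For $F\in V$ with $d=\|F-F^*\|\le4\delta$, it follows from \eqref{eq:taylor1} that, up to factors $1+O(\delta)$,
\begin{equation}\label{eq:local}
H(S)\approx W(S),\qquad 2R(F)\approx\E[g^2]\approx\E[g\,(F-F^*)]\approx d^2 .
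\end{equation}
For a constant $|F|\le\delta$, we have $\E[g]=F+O(\delta^2)$, and $\E[g]$ increases in $F$. Hence $F_0=O(\delta^2)$ and $d_0\le\delta$.

Suppose that $d_{k-1}\le2\delta$ and $R(F_{k-1})\le R(F_0)$. By \eqref{eq:local} and Cauchy--Schwarz, $s_k\le(1+O(\delta))d_{k-1}^2$. Also $\|f_k\|^2=(1+O(\delta))\eta^2s_k$, so $\|f_k\|\le2\delta$ and $d_k\le4\delta$. Taylor's formula gives
\begin{equation}\label{eq:descent}
R(F_k)-R(F_{k-1})=-\eta s_k+\tfrac12(1+O(\delta))\eta^2s_k\le-\eta s_k/2 .
\end{equation}
Thus $R(F_k)\le R(F_0)$, and \eqref{eq:local} gives $d_k\le2\delta$. By induction, \eqref{eq:local} and \eqref{eq:descent} hold in all rounds. This proves (a), and it shows that $\sum_{k'>k}\eta s_{k'}\le2R(F_k)\le2d_k^2$.

The chosen stump has maximal score, so $G(S)=O(\sqrt{s_k})$ for the leaves of all $p$ stumps. The partial derivatives of $R$ in $\alpha_0$, $\alpha_1$ and $\theta_l$ are $G(S_1^c)$, $G(S_1)$ and $2G(S_l)-G(S_1)$. By Cauchy--Schwarz,
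$$
\E[g\,(F_{k-1}-F^*)]=O(\sqrt{ps_k}\,d_{k-1}).
$$
So $d_{k-1}^2=O(ps_k)$ by \eqref{eq:local}. Then \eqref{eq:descent} gives $R(F_k)\le(1-2c_0\eta/p)R(F_{k-1})$ for some $c_0>0$, which completes (b).

Since $\E[hf_k]=-\eta G^{(k)}$, we have $G^{(k+1)}=(1-\eta)G^{(k)}+O(\eta^2s_k)$. As $G^{(1)}=0$, summing absolute values gives $\sum_k|G^{(k)}|=O(\sum_k\eta s_k)=O(\delta^2)$.
\end{proof}

Next, we look at a single round. Let $\alpha_0,\alpha_1,\theta_l$ be the coordinates of the current fit, and put
$$
\pi_l=\frac{H(S_l)}{H},\quad u_l=\frac GH-\frac{G(S_l)}{H(S_l)}\quad(l\ge1),\qquad r_l=\theta_l^*-\theta_l\quad(l\ge2).
$$
Let $\pi_l^*$ be the value of $\pi_l$ at $F^*$. The stump on $x_l$ has gain $Hu_l^2\pi_l/(1-\pi_l)$ and adds $\eta u_l/(1-\pi_l)$ to $\beta_l$. Now $W(S_1)=1/2$, and $W(S_l)=1/4$ for $l\ge2$. By Lemma~\ref{lem:conv}(a), up to factors $1+O(\delta)$,
\begin{equation}\label{eq:stump}
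\begin{aligned}
&\text{the stump on $x_1$ has gain $u_1^2$ and changes no $\theta_l$;}\\
&\text{the stump on $x_l$, $l\ge2$, has gain $u_l^2/3$ and adds $\tfrac23\eta u_l$ to $\theta_l$.}
\end{aligned}
\end{equation}
The latter stump leaves $\theta_{l'}$ unchanged for $l'\ne l$.

\begin{lemma}\label{lem:round}
In every round, the following hold.
\begin{enumerate}[label=(\alph*)]
\item $G(S_1)=G/2+O(\delta^3+|u_1|)$ and $|\alpha_0|+|\alpha_1|=O(\delta^2+|u_1|)$.
\item If $l\ge2$ and $|\theta_l|\le b$, then $u_l-u_1=r_l+O(\delta b)$ and $\pi_l=\pi_1/2+O(b)$.
\end{enumerate}
Likewise, $\pi_l^*=\pi_1^*/2+O(b)$ for all $l\ge2$.
\end{lemma}
\begin{proof}
(a) We have $G(S_1)=\pi_1G-H(S_1)u_1$, where $\pi_1=1/2+O(\delta)$ and $G=O(\delta^2)$. This gives the first claim. The second follows because \eqref{eq:taylor1} gives $2G(S_1)=\alpha_1+O(\delta^2)$ and $2G(S_1^c)=\alpha_0+O(\delta^2)$.

(b) Pair the rows of $S_1$ that differ only in $z_l$. For a smooth function $\chi(t,F)$, this gives
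$$
\E_1[\chi(F^*,F)z_l]=\frac12\int_{-1}^1\E_1\big[(\theta_l^*\partial_t\chi+\theta_l\partial_F\chi)|_{z_l=\zeta}\big]\,d\zeta .
$$
After substituting $z_l=\zeta$, both arguments of $\chi$ still lie in $V$ and have norm $O(\delta)$. Hence $\E_1[gz_l]=-r_l+O(\delta b)$ by \eqref{eq:taylor1}, and $\E_1[hz_l]=O(b)$. Since $\E_1[g]=O(\delta)$ and $\E_1[h]=1+O(\delta)$,
$$
u_l-u_1=\frac{\E_1[g]}{\E_1[h]}-\frac{\E_1[g]+\E_1[gz_l]}{\E_1[h]+\E_1[hz_l]}=r_l+O(\delta b).
$$
Finally, $H(S_l)=H(S_1)/2+\E_1[hz_l]/4$. This proves the claim on $\pi_l$, and the same computation applies at $F^*$.
\end{proof}

The greedy rule fits the fast features first, and without overshooting. Let $T+1$ be the first round whose gain is below $\varepsilon^2b^2$. By Lemma~\ref{lem:conv}(b),
$$
T\le\frac{2\delta^2}{\eta\varepsilon^2b^2}\le\frac{2p}{\eta}.
$$

\begin{lemma}\label{lem:phase}
In the rounds $1,\dots,T$, no slow feature is chosen, and each fast $\theta_l$ is nondecreasing and stays in $[0,b]$. Whenever a fast feature is chosen in these rounds, $u_1=O(b)$. After round $T$, all $r_l$ are $O(\varepsilon b)$, and $d_T=O(\varepsilon\delta)$.
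\end{lemma}
\begin{proof}
We use induction over the rounds, starting from $\theta_l=0$. Put $e_l=u_l-u_1$. As long as $|\theta_l|\le b$, Lemma~\ref{lem:round}(b) and the choice of $\delta$ give
\begin{equation}\label{eq:error}
|e_l-r_l|\le0.05\,\varepsilon b .
\end{equation}
Suppose that $l\ge2$ is chosen in a round $k\le T$. By \eqref{eq:stump}, we have $|u_1|\le0.6|u_l|$ and $|u_l|\ge1.7\varepsilon b$. So $e_l$ has the sign of $u_l$, and
$$
|e_l|\ge0.4|u_l|\ge0.68\,\varepsilon b .
$$
By \eqref{eq:error}, $r_l$ has this sign too, $|r_l|\ge0.6\varepsilon b$, and $|e_l|\le1.1|r_l|$. A slow feature has $|r_l|=\varepsilon^2b\le0.5\varepsilon b$, so $l$ is fast. Therefore $r_l>0$ and $0<u_l\le2.75r_l$. Since $\eta\le1/2$, the step in $\theta_l$ is positive and at most $(1+O(\delta))\,2.75\,r_l/3\le r_l$. This closes the induction. It also shows that $u_1=O(b)$.

In round $T+1$, all $|u_l|$ are at most $2\varepsilon b$ by \eqref{eq:stump}. So $r_l=O(\varepsilon b)$ by \eqref{eq:error}. The fast features contribute $O(\varepsilon^2\delta^2)$ to $\sum_lr_l^2$, and the slow ones contribute exactly $\varepsilon^2\delta^2$. Lemma~\ref{lem:round}(a) gives $|\alpha_0|+|\alpha_1|=O(\delta^2)$. Thus $d_T=O(\varepsilon\delta)$.
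\end{proof}

While the fast features are fitted, the covers drift. To describe this, put
$$
m_1=\frac1N\sum_{l\text{ fast}}\frac{r_l}b,\qquad m_2=\frac1N\sum_{l\text{ fast}}\Big(\frac{r_l}b\Big)^2,\qquad \Psi=(A+B)m_1-\frac B2m_2 .
$$

\begin{lemma}\label{lem:cover}
In every round $k$ and for all $l$, we have $\pi_l-\pi_l^*=O(\sqrt{s_k}+\delta d_{k-1})$. If a fast feature $l$ is chosen in a round $k\le T$, then
$$
\pi_l-\pi_l^*=-\delta^2\Psi/8+O(\varepsilon\delta^2).
$$
\end{lemma}
\begin{proof}
Let $D(S)$ be $H(S)$ minus its value at $F^*$, and write $D$ for the total over all rows. By the definition of $\pi_l$ and by \eqref{eq:taylor2},
\begin{equation}\label{eq:D}
\pi_l-\pi_l^*=\frac{D(S_l)-\pi_l^*D}{H},\qquad D(S)=\kappa G(S)+\E[Q1_S]+O(\delta^2d_{k-1}).
\end{equation}
The first claim follows, as $G(S_l)$ and $G$ are $O(\sqrt{s_k})$ and $\E|Q|=O(\delta d_{k-1})$.

In the second situation, $u_1=O(b)=O(\delta^4)$. Lemma~\ref{lem:round}(a) gives $G(S_1)=G/2+O(\delta^3)$ and $\alpha_0,\alpha_1=O(\delta^2)$. Hence $Q=O(\delta^4)$ outside $S_1$, while
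$$
\E_1[Q]=-(A+B)\sum_l\theta_l^*r_l+\frac B2\Big(\alpha_1^2+\sum_lr_l^2\Big)=-\delta^2\Psi+O(\varepsilon^2\delta^2).
$$
Since $\delta\le\varepsilon$, we obtain
$$
D(S_1)=\tfrac12\kappa G-\tfrac12\delta^2\Psi+O(\varepsilon\delta^2),\qquad D=\kappa G-\tfrac12\delta^2\Psi+O(\varepsilon\delta^2).
$$
Both are $O(\delta^2)$. Insert them into \eqref{eq:D}, with $\pi_1^*=1/2+O(\delta)$ and $H=1+O(\delta)$. The terms in $\kappa G$ cancel, leaving $\pi_1-\pi_1^*=-\delta^2\Psi/4+O(\varepsilon\delta^2)$. By Lemma~\ref{lem:round}, $\pi_l-\pi_l^*$ is half of this, up to $O(b)$.
\end{proof}

We can now state and prove the main result.

\begin{prop}\label{prop:lower}
Let the loss satisfy (L1) and (L2), and let $M\ge1$. There are constants $c,C>0$, depending only on the loss and on $M$, with the following property. For arbitrarily large $p$, there is a data set with $p$ binary features and responses $y=\mu(F^*(x))$, where $F^*$ is affine, has variance at most one and does not involve $x_1$. On this data set, greedy stumps with any $\eta\in(0,1/2]$ and any $K\ge Cp/\eta$ satisfy:
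\begin{enumerate}[label=(\alph*)]
\item The fit converges to the true model, and the PDP of $x_1$ becomes flat:
$$
\|F_K-F^*\|\le e^{-c\eta K/p},\qquad \omega_1\le\sqrt p\,e^{-c\eta K/p}.
$$
\item We have $\eta\sum_j\Gamma_j\le C$, and $H(S)\ge cW(S)$ in all leaves.
\item The SHAP values of $x_1$ all have the same sign, and in every row $i$,
$$
|\phi_{i1}|\ge c\sqrt p,\qquad |\phi_{i1}|\ge M\max_{j\ge2}|\phi_{ij}| .
$$
\end{enumerate}
\end{prop}
\begin{proof}
Take the data set \eqref{eq:data}. By \eqref{eq:beta} and Cauchy--Schwarz, $\omega_1=|\beta_1|\le2\sqrt p\,d_K$. So (a) and (b) follow from Lemma~\ref{lem:conv}.

For (c), put $U=\delta^3\sqrt N$. Then $U\ge1$, so $\delta\le\varepsilon U$. We also have $\sqrt p\le2\sqrt N/\varepsilon$. By Lemma~\ref{lem:conv}(b), we can choose $C$, depending on $\varepsilon$ and $\delta$, such that $K\ge Cp/\eta$ implies $K\ge T$ and $\sqrt p\,d_K\le\varepsilon U$.

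Let round $k$ choose feature $l_k$ and add $\Delta_k$ to its coefficient. This adds $(x_{l_k}-\pi_{l_k}^{(k)})\Delta_k$ to the SHAP value of that feature. With $\beta_l$ the coefficients of $F_K$, it follows that
\begin{equation}\label{eq:phi}
\phi_l(x)=(x_l-\pi_l^*)\beta_l-Z_l,\qquad Z_l=\sum_{k\le K:\ l_k=l}\big(\pi_l^{(k)}-\pi_l^*\big)\Delta_k .
\end{equation}
We compute $\sum_{l\ge2}Z_l$ and then obtain $\phi_1$ from \eqref{eq:accuracy}.

First consider the rounds after $T$. We have $|\Delta_k|=O(\eta\sqrt{s_k})$. By Lemmas~\ref{lem:cover}, \ref{lem:conv}(b) and~\ref{lem:phase},
\begin{equation}\label{eq:tail}
\begin{aligned}
\sum_{k>T}\big|\pi^{(k)}_{l_k}-\pi^*_{l_k}\big|\,|\Delta_k|
&=O\Big((1+\delta\sqrt p)\sum_{k>T}\eta s_k\Big)\\
&=O\big((1+\delta\sqrt p)\,\varepsilon^2\delta^2\big)=O(\varepsilon U).
\end{aligned}
\end{equation}

Now consider the rounds $k\le T$ with $l_k\ge2$. Let $\lambda_k$ be the decrease of $m_1$ in such a round, so that $\Delta_k=2\delta\sqrt N\lambda_k$. By Lemma~\ref{lem:phase}, $m_1$ decreases from $1$ to $O(\varepsilon)$ in steps $0<\lambda_k\le1/N\le\varepsilon$. Comparing Riemann sums with integrals gives
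$$
\sum_k\lambda_km_1^{(k)}=\tfrac12+O(\varepsilon),\qquad \sum_k\lambda_k\big(m_1^{(k)}\big)^2=\tfrac13+O(\varepsilon).
$$
All fast features have $r_l/b\in[0,1]$, so $m_1^2\le m_2\le m_1$. Hence $\sum_k\lambda_km_2^{(k)}=J+O(\varepsilon)$ for some $J\in[1/3,1/2]$. Lemma~\ref{lem:cover} and \eqref{eq:tail} yield
\begin{equation}\label{eq:Z}
\sum_{l\ge2}Z_l=-\frac U4\sum_k\lambda_k\Psi^{(k)}+O(\varepsilon U)=-\frac U8\big(A+(1-J)B\big)+O(\varepsilon U).
\end{equation}

Evaluate \eqref{eq:accuracy} at $x=0$. We have $F_K(0)=O(\delta)$ and, by Lemma~\ref{lem:conv}(c), $\phi_o=O(\delta^2)$. So \eqref{eq:phi} gives
$$
\phi_1(0)=\sum_{l\ge2}\pi_l^*\beta_l+\sum_{l\ge2}Z_l+O(\delta).
$$
By Lemma~\ref{lem:round}, and because $\sum_l\theta_l^*=0$ and $b\sum_l|\theta_l^*|=2\delta^2$,
$$
\sum_{l\ge2}\pi_l^*\beta_l=\pi_1^*\sum_{l\ge2}\theta_l^*+O\Big(b\sum_{l\ge2}|\theta_l^*|\Big)+O(\sqrt p\,d_K)=O(\varepsilon U).
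$$
Moreover, $\phi_1(x)-\phi_1(0)=x_1\beta_1=O(\varepsilon U)$. With \eqref{eq:Z}, we conclude that in every row
\begin{equation}\label{eq:final}
\phi_{i1}=-\frac{\delta^3\sqrt N}{8}\big(A+(1-J)B+O(\varepsilon)\big).
\end{equation}
The number $A+(1-J)B$ lies between $A+B/2$ and $A+2B/3$. By (L2), these two are nonzero and have the same sign.

Finally, let $l\ge2$. The rounds up to $T$ contribute at most $2b$ to $|Z_l|$, and $\beta_l=O(\delta)$. By \eqref{eq:phi} and \eqref{eq:tail}, $\phi_{il}=O(\varepsilon U)$. Since $U\ge\varepsilon\delta^3\sqrt p/2$, part (c) follows once $\varepsilon$ is small enough in terms of the loss and $M$.
\end{proof}

\begin{remark}[Sharpness]
Take $K=\lceil Cp/\eta\rceil$. Proposition~\ref{prop:lower}(c) gives $|c_1|\ge c\sqrt{\eta K/(C+1)}$. Propositions~\ref{prop:upper}(b) and~\ref{prop:lower}(b) give $|c_1|\le\sqrt{C\eta K/c}$. The worst-case shift thus has the exact order $\sqrt{\eta K}$. Neither a smaller learning rate nor further rounds remove it from the example.
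\end{remark}

\begin{remark}[Loss functions]\label{rem:losses}
In two standard families, every loss falls under either Proposition~\ref{prop:upper}(a) or Proposition~\ref{prop:lower}.
\begin{itemize}
\item Let $\ell=\Lambda(F)-yF$ be a canonical-link loss that is regular in the sense of (L1), with $\mu=\Lambda'$. Then $A=0$ and $B=(\log\Lambda'')''(t_0)$. So (L2) holds unless $\log\Lambda''$ is affine. In that case $\Lambda''=\kappa\Lambda'+\text{const}$, and Proposition~\ref{prop:upper}(a) applies. Up to affine changes, these exceptions are squared error and Poisson loss. Logistic loss satisfies (L1) and has $B=-1/2$ at $t_0=0$.
\item The Tweedie loss with log link and power $\rho\in[1,2]$ has $g=e^{(2-\rho)F}(1-e^{t-F})$. It satisfies (L1), and
$$
\log h=(2-\rho)F+\log\big(2-\rho+(\rho-1)e^{t-F}\big).
$$
Hence $B=-A=(\rho-1)(2-\rho)$, and $(2A+B)(3A+2B)=B^2$. So (L2) holds except at the Poisson and Gamma endpoints.
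\end{itemize}
\end{remark}

\begin{remark}[Random samples]
For the losses of Remark~\ref{rem:losses}, noiseless responses are not essential. Fix $p$, $\eta$ and $K$, and draw $n$ independent rows from the design, with responses of conditional mean $\mu(F^*(x))$, for instance binary labels. Since $g$ and $h$ are affine in $y$, the fit depends only on the frequency and mean response of each feature vector. These converge almost surely. There are finitely many sequences $(l_1,\dots,l_K)$. By continuity, any sequence that occurs for infinitely many $n$ is greedy for the limiting data, and its SHAP values converge. Proposition~\ref{prop:lower} allows arbitrary tie-breaking, so its bounds hold almost surely up to $o(1)$ as $n\to\infty$.
\end{remark}

\begin{remark}[Practical consequences]
\leavevmode
\begin{itemize}
\item Differences between SHAP values of an additive feature are ceteris paribus effects, as shown in \cite{mayer2022}. Their signs and their mean absolute value also depend on the path taken during training.
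\item The shift is easy to remove: subtract the training mean from the SHAP values of the additive feature and add it to $\phi_o$. The contributions still sum to the prediction, and the feature gets exactly its interventional SHAP values.
\end{itemize}
\end{remark}

\section{Illustration}\label{sec:illustration}
We look at one loss from each regime.

\subsection{Gamma regression}
Take two equally weighted rows with $x_1=0,1$ and $y=1/2,\,3/2$. Then $F_0=0$, the gradients are $1/2$ and $-1/2$, and the Hessians are $1/2$ and $3/2$. The first stump has leaf values $-\eta$ and $\eta/3$, and gain $1/4+1/12=1/3$. Its cover-weighted mean is zero, so the leaf values are also the SHAP values. Their mean is $-\eta/3=-\eta\Gamma_1$.

In general, XGBoost reports gains as sums over rows. For $n$ unweighted rows, the identity of Proposition~\ref{prop:upper}(a) therefore reads
$$
c_j=-\eta\cdot\texttt{total\_gain}_j/n .
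$$
Apart from the penalties used there, this is the setting of the insurance models in \cite{mayer2022}.

\subsection{Logistic regression}
In the data set \eqref{eq:data}, think of $x_1$ as indicating an earlier claim, and of $x_2,\dots,x_p$ as properties of that claim. By symmetry, the mean response is $1/2$ for both values of $x_1$. So $x_1$ has neither a marginal effect nor an effect given the other features.

As the fast features are fitted, they raise the predictions on $S_1$, and stumps on $x_1$ compensate. By \eqref{eq:beta} and Lemma~\ref{lem:phase}, $\beta_1$ falls to about $-\delta\sqrt N$. Meanwhile, the predictions on $S_1$ spread out and their Hessians shrink, so $\pi_1$ drops from $1/2$ to about $1/2-\delta^2/16$. The slow features then bring $\beta_1$ back to zero.

Each stump on $x_1$ contributes $(x_1-\pi_1)\Delta_k$ to the SHAP value. The jumps $\Delta_k$ cancel in the limit, but the way down and the way back use different values of $\pi_1$. With $A=0$ and $B=-1/2$, Equation~\eqref{eq:final} gives the remainder:
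$$
\Big(\frac1{32}-O(\varepsilon)\Big)\delta^3\sqrt N\le\phi_{i1}\le\Big(\frac1{24}+O(\varepsilon)\Big)\delta^3\sqrt N .
$$
Having an earlier claim and having none are both reported as the main reason for a higher risk.

\section{Discussion}
We have determined how far the SHAP dependence plot of an additive feature can lie from its centered PDP under Hessian covers. Among regular canonical-link losses and Tweedie losses, the PDP and the total gain control the shift exactly for squared error, Poisson and Gamma loss. For the others, the worst case has the order $\sqrt{\eta K}$, and the shift alone can put an irrelevant feature at the top of every explanation.

The lower bound is a worst-case statement. It uses many dependent features, a large sample and $\eta\le1/2$, and we have not optimized its constants. We have also not classified the losses outside the two families that satisfy neither hypothesis. Whether the shift can be unbounded for independent features remains open.

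\end{document}
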